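\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Om}{\overline\Omega}
\newcommand{\VD}{\widehat{\mathcal V}_k^{\mathrm{DG}}(\mathcal T)}
\newcommand{\VC}{\mathcal V_k(\mathcal T)}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\title{Edge Valence and the Second-Layer Width of Exact Neural Representations of Finite Element Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
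\maketitle

\begin{abstract}
Hu, Jin, and Xu represented finite element functions of degree $k$ exactly by two-hidden-layer perceptrons with activations $\mathrm{ReLU}^0+\mathrm{ReLU}$ and $\mathrm{ReLU}^k$. Their second hidden layer has width proportional to the number $N$ of elements. We study how narrow this layer can be for scalar functions and fixed $k\ge1$, when the first layer is unrestricted and all weights may depend on the function. For discontinuous elements on any triangular or tetrahedral mesh, the least width lies between $\nu$ and $O(\nu L^4)$. Here $\nu$ is the largest number of elements around an edge, and $L$ is logarithmic in the ratio of the domain diameter to the least distance between disjoint closed subsimplices. Width $O(\log^2N)$ suffices on Kuhn meshes in every dimension, and on shape-regular quasi-uniform meshes of a fixed Lipschitz domain in dimensions two and three. In every dimension $d\ge3$, however, some meshes require width at least $N$. Continuous elements behave differently: on tetrahedral meshes, width $O(\sqrt N L^2)$ always suffices, and width $\sqrt N/14$ is necessary on a family with $L=O(\log N)$. All representations are pointwise on the closed domain. The main tool is a covering theorem of Nikodym type.
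\end{abstract}

\section{Introduction}

When a neural network serves as a trial function for a partial differential equation, it is natural to ask which finite element functions it can reproduce without error. A full answer specifies both the depth and the widths. The depth is now well understood, but much less is known about the widths.

For the depth, Brunck et al.\ \cite{brunck} proved that two hidden ReLU layers represent every continuous piecewise linear function. Khalife, Cheng, and Basu \cite{khalife} had obtained the analogous statement for threshold networks and piecewise constant functions, with upper and lower bounds on the total size. Following the weak representations of Jin \cite{jin}, Hu, Jin, and Xu \cite{hjx} showed that the activations $\mathrm{ReLU}^0+\mathrm{ReLU}$ and $\mathrm{ReLU}^k$, in this order, reproduce all continuous and discontinuous finite element functions of degree $k$ pointwise. Hu and Xu \cite{huxu} then classified the optimal depths for piecewise polynomials.

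For the widths, the construction of \cite{hjx} spends $\binom{d+k}{d}$ second-layer neurons on each element or subsimplex. A remark there lowers this to two per element for $k=1$ and zero skeleton values, by letting the hidden weights depend on the function. The width question is raised again in \cite[Section~4.3]{huxu}, where the linear bounds of \cite{hjx} are the ones recorded for this architecture. Zanotti \cite{zanotti} obtained linear size for ReLU networks in the plane. In one dimension, a second-layer neuron can serve many intervals at once \cite{ddfhp,he}. The difficulty in higher dimensions is that a first-layer hyperplane introduced for one element runs through many others.

We determine how far the second layer of \cite{hjx} can be reduced, up to logarithmic factors, in dimensions two and three. Throughout, functions are scalar, $k\ge1$, the first layer may have any finite width, and all weights may depend on the function. Let $N$ be the number of elements, $\nu$ the largest number of elements sharing an edge, and $L$ the logarithmic spread defined in Section~\ref{sec:mesh}. There are three main results.

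\begin{enumerate}
\item \emph{The edge valence governs discontinuous elements.}
On every conforming mesh in dimension two or three, the least second-layer width lies between $\nu$ and $O(\nu L^4)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds in all dimensions. It shows that the linear width of \cite{hjx} has optimal order in the worst case for $d\ge3$ (Corollary~\ref{cor:fan}).

\item \emph{Polylogarithmic width on regular meshes.}
Width $O(\log^2N)$ suffices on Kuhn meshes in any dimension. It also suffices on shape-regular quasi-uniform meshes of a fixed Lipschitz domain in dimension two or three (Corollary~\ref{cor:regular}).

\item \emph{A square-root law for continuous elements.}
On every tetrahedral mesh, width $O(\sqrt NL^2)$ suffices for continuous elements. On some meshes with $L=O(\log N)$, width $\sqrt N/14$ is necessary (Theorems~\ref{thm:cupper} and~\ref{thm:clower}). Thus continuous and discontinuous elements, which receive widths of the same order in \cite{hjx}, have different worst-case exponents on tetrahedral meshes with $L=O(\log N)$.
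\end{enumerate}

The upper bounds rest on a geometric statement (Theorem~\ref{thm:cover}). A cube can be covered by sets of diameter less than $\varepsilon$, in $O(\log^2(1/\varepsilon))$ colors, so that each set lies in a slab meeting no other set of its color. The first layer can then deliver independent data to all sets of one color simultaneously. Covering by a few separated families is the device of Kolmogorov \cite{kolmogorov} and Ostrand \cite{ostrand}. Separation by slabs is a much stronger demand, related to the Nikodym sets for hyperplanes of Falconer \cite{falconer}; see also \cite{cchk}. Our proof starts from the digit construction of Kakeya sets in Sawyer \cite{sawyer} and Wolff \cite{wolff}. We arrange that construction along a dyadic tree, so that slabs belonging to nearby sets overlap heavily far from those sets.

These results concern the second layer, not the total size. The finite element data move into the weights between the hidden layers, and the first layer becomes large. We bound its width only on Kuhn meshes, where it is at most $\exp(O(\log^2N))$.

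Section~\ref{sec:prelim} fixes notation and collects elementary tools. Section~\ref{sec:cover} proves the covering theorem. Sections~\ref{sec:dg} and~\ref{sec:cg} treat discontinuous and continuous elements, and Section~\ref{sec:end} lists what remains open. Appendix~\ref{app} counts the first-layer neurons on Kuhn meshes.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and $k\ge1$. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on the dimension and on $k$. Balls $B(z,r)$ are open.

\subsection{Meshes and finite element spaces}\label{sec:mesh}

Let $\T$ be a conforming simplicial mesh, with $N$ elements, of a bounded open polyhedral set $\Omega\subset\R^d$. Its relatively open subsimplices of all dimensions form a partition $\mathcal S$ of $\Om$. As in \cite{hjx}, $\VD$ consists of the functions on $\Om$ that agree on each $\sigma\in\mathcal S$ with a polynomial $p_\sigma$ of degree at most $k$. Its continuous members form $\VC$.

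The \emph{valence} of a subsimplex is the number of closed elements containing it. Let $\mu$ and $\nu$ be the largest valences of a vertex and of an edge. Let $\eta$ be the least distance between disjoint closed subsimplices. The \emph{spread} and the \emph{logarithmic spread} are
\[
\Delta=\frac{\diam\Omega}{\eta},\qquad L=\log_2(2\Delta).
\]
Finally, let $\kappa$ be the largest number of distinct facet-supporting hyperplanes that contain a common line, and put
\[
b=1\quad\text{if }d\le3,\qquad b=3^\kappa\quad\text{if }d\ge4.
\]

Write $\phi_z$ for the piecewise linear nodal function of a vertex $z$, and $h_{\min}$ for the least altitude of an element. The sum of the $\phi_z$ over the vertices of a closed subsimplex equals one there and zero on any disjoint closed subsimplex. Its gradient is $O(1/h_{\min})$. Hence
\begin{equation}\label{eq:eta}
\eta\gtrsim h_{\min}
\end{equation}
if $\Omega$ is convex. The same holds on a Lipschitz domain, with a constant depending on the domain.

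The \emph{star} of a vertex $z$ is $\{\phi_z>0\}$, and the star of an edge $zz'$ is $\{\phi_z>0,\ \phi_{z'}>0\}$. A star of valence $s$ is a union of at most $2^ds$ members of $\mathcal S$. In the proofs of upper bounds we normalize $\diam\Omega=1$ and $\Om\subset[-1,1]^d$. There are $O(\Delta^d)$ vertices.

\begin{lemma}[Small sets lie in stars]\label{lem:star}
Let $U\subset\R^d$. Then $U\cap\Om$ lies in
\begin{enumerate}
\item[(i)] a vertex star, if $\diam U<1/((d+1)\Delta)$;
\item[(ii)] an edge star, if $U$ contains a point of $\Om$ at distance at least $r$ from all vertices and $\diam U<r/(d\Delta)$;
\item[(iii)] an edge star, if $U\subset B(z,\eta)\setminus\{z\}$ for a vertex $z$ and the directions $(x-z)/|x-z|$, $x\in U$, form a set of diameter less than $1/(d\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x,x'\in\Om$ we have $x-x'=\sum_z(\phi_z(x)-\phi_z(x'))z$, and the coefficients sum to zero. Let $s$ be the sum of the positive ones. If $s>0$, then $x-x'=s(p-p')$, where $p$ and $p'$ lie in closed subsimplices with no common vertex. Thus $|x-x'|\ge s\eta$, and every $\phi_z$ is $\Delta$-Lipschitz on $\Om$. Since $\max_z\phi_z\ge1/(d+1)$, this gives (i).

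If $\phi_z(x)>0$, the sum $x-z=\sum_{z'\ne z}\phi_{z'}(x)(z'-z)$ has at most $d$ nonzero terms. So $\phi_{z'}(x)\ge|x-z|/d$ for some $z'\ne z$. Choosing $z$ to maximize $\phi_z(x)$ gives (ii).

In (iii), $\phi_z>0$ on $U\cap\Om$. For $z'\ne z$, the ratio $\phi_{z'}(x)/|x-z|$ does not change as $x$ moves toward $z$. Moving two points to the same distance from $z$ shows that this ratio is $\Delta$-Lipschitz in the direction. For a suitable $z'$ it is at least $1/d$ at one point of $U\cap\Om$, so it is positive at all of them.
\end{proof}

\subsection{Neural network model}

Let $\varrho_0(t)=\mathbf1_{\{t>0\}}$ and $\varrho_j(t)=\max\{t,0\}^j$ for $j\ge1$. With $\ell$ ranging over all affine functions, set
\[
\G_0=\operatorname{span}\{\varrho_0(\ell)\},\qquad
\G=\operatorname{span}\{\varrho_0(\ell),\varrho_1(\ell)\}.
\]
Members of $\G_0$ take finitely many values, and $\G$ contains all affine functions. By \cite[Section~2.3]{hjx}, $\G$ is also the span of the functions $(\varrho_0+\varrho_1)(\ell)$. So the following definition describes exactly the scalar perceptrons of \cite{hjx} with unrestricted first layer.

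\begin{definition}[Second-layer width]
A network of width $r$ is a function $\sum_{a=1}^rc_a\varrho_k(g_a)$ with $c_a\in\R$ and $g_a\in\G$. For a class $\mathcal V$ of functions on $\Om$, let $W(\mathcal V)$ be the least $r$ such that each $v\in\mathcal V$ agrees at every point of $\Om$ with some network of width $r$.
\end{definition}

A \emph{gate} is a function $\varrho_0(G)$ with $G\in\G_0$. The next lemma is a gated form of the classical polarization identity.

\begin{lemma}[Gated products]\label{lem:product}
For $G\in\G_0$ and $g_1,\dots,g_k\in\G$, the function $\varrho_0(G)\,g_1\cdots g_k$ agrees on $\Om$ with a network of width $2^k$.
\end{lemma}

\begin{proof}
Subtracting a small positive constant makes $G$ nowhere zero without changing $\varrho_0(G)$. For large $A$ we then have, on $\Om$,
\[
k!\,\varrho_0(G)\,g_1\cdots g_k=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\varrho_k\Big(AG+\sum_{i\in S}g_i\Big).
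\]
Indeed, every argument has the sign of $G$, and the mixed difference of $t^k$ with steps $g_1,\dots,g_k$ is $k!\,g_1\cdots g_k$.
\end{proof}

\subsection{Interpolation by the first layer}\label{sec:interp}

\begin{definition}[Slab-separated and free families]
A finite family $\mathcal K$ of bounded sets is slab-separated if each $K\in\mathcal K$ has an affine function $\ell_K$ with $|\ell_K|\le1$ on $K$ and $|\ell_K|\ge4$ on all other members. It is free if, for any affine functions $q_K$, some $g\in\G$ equals $q_K$ on $K$ for every $K\in\mathcal K$.
\end{definition}

\begin{lemma}[Interpolation through slabs]\label{lem:interp}
A slab-separated family $\mathcal K$ in $\R^n$ is free. More precisely, there is a fixed set of $O(|\mathcal K|)$ affine functions $\ell$ such that combinations of the $\varrho_0(\ell)$ match all constant data, and combinations of the $\varrho_1(\ell)$ match all affine data.
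\end{lemma}

\begin{proof}
The function $\varrho_0(\ell_K+2)-\varrho_0(\ell_K-2)$ is one on $K$ and zero on the other members. Let $\psi$ be the combination of four ReLUs with $\psi(t)=t$ for $|t|\le2$ and $\psi(t)=0$ for $|t|\ge3$. For $q\in\{1,x_1,\dots,x_n\}$ and small $\varepsilon>0$, the function $\varepsilon^{-1}(\psi(\ell_K+\varepsilon q)-\psi(\ell_K))$ equals $q$ on $K$ and vanishes on the other members.
\end{proof}

We pass from $\R^{d-1}$ to cones in $\R^d$ by \emph{homogenization}. Write $x=(x',x_d)$. An affine function $\ell$ on $\R^{d-1}$ gives the linear form $\lambda(x)=x_d\,\ell(x'/x_d)$, and for $x_d>0$,
\begin{equation}\label{eq:hom}
\varrho_0(\lambda(x))=\varrho_0(\ell(x'/x_d)),\qquad
\varrho_1(\lambda(x))=x_d\,\varrho_1(\ell(x'/x_d)).
\end{equation}
Every affine function on $\R^d$ has the form $c+x_d\,q(x'/x_d)$ with $q$ affine. Hence, if $\mathcal K$ is slab-separated in $\R^{d-1}$, arbitrary affine data on the cones $\{x_d>0,\ x'/x_d\in K\}$ are matched using $O(|\mathcal K|)$ fixed linear forms. The same applies in each of the $2d$ half-spaces $\pm x_i>0$. The unit vectors in the cone over $K$ form a set of diameter at most $\diam K$.

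\begin{lemma}[Independent data at finitely many points]\label{lem:points}
Let $X\subset\R^d$ be finite, with mutual distances at least $\delta$, and let $\mathcal L$ be a nonempty finite set of nonzero linear forms. There are a rotation $R$ and a radius $r\le\delta$, with $r\gtrsim\delta/(|\mathcal L||X|^2)$, that have the following property. For each $z\in X$, let $f_z$ be a combination of $1$ and the functions $\varrho_0(\lambda),\varrho_1(\lambda)$ with $\lambda\in\mathcal L$. Then some $g\in\G$ satisfies
\[
g(x)=f_z(R(x-z))\qquad\text{for all }z\in X,\ x\in B(z,r).
\]
If no $\varrho_1$ occurs, one can take $g\in\G_0$.
\end{lemma}

\begin{proof}
Normalize the forms to have norm one. For a uniformly random $R$ and $z\ne z'$, the event $|\lambda(R(z-z'))|<5r$ has probability $O(r/\delta)$. So for some $r$ of the stated size, there is an $R$ for which none of these events occurs. The balls $B(z,r)$ are then slab-separated. In the sum $\sum_{z'}f_{z'}(R(x-z'))$, the terms with $z'\ne z$ are affine on $B(z,r)$, and constant there if no $\varrho_1$ occurs. Subtract them on all balls at once by Lemma~\ref{lem:interp}.
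\end{proof}

\section{Coverings by slab-separated families}\label{sec:cover}

\subsection{The cube}

\begin{theorem}[Covering theorem]\label{thm:cover}
Let $n\ge1$ and $0<\varepsilon\le1/2$. The cube $[-1,1]^n$ is covered by $O(\log^2(1/\varepsilon))$ slab-separated families. Each consists of at most $\exp(O(\log^2(1/\varepsilon)))$ open sets of diameter less than $\varepsilon$.
\end{theorem}

\begin{proof}
For $n=1$, take the intervals $|x-i\delta|<2\delta/3$ with $\delta=\varepsilon/2$, grouped by $i$ modulo $4$. Let $n\ge2$. By scaling, it suffices to cover $[0,1]^n$, for each integer $J\ge1$, by $O(J^2)$ families of $2^{O(J^2)}$ sets of diameter $O(2^{-J})$.

Put $m=AJ$ and $T=mJ$, where the integer $A\ge2$ is fixed in Step~3. The constants in Steps~1--3 do not depend on $A$.

\emph{Step 1: a thin slab through each point.}
Fix a Lipschitz path $\gamma:[0,1]\to\R^{n-1}$ in the $\ell^1$ unit ball that starts and ends at $0$ and visits all the coordinate vectors $\pm e_i$. Let $I\subset[0,1)^{n-1}$ be a half-open dyadic cube of side $2^{-l}$ and center $c_I$. Write $2I$ for the closed concentric cube of twice the side, and define
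\[
\omega_{I,i}(x)=1+2^l\gamma(i/m)\cdot(x-c_I),\qquad0\le i\le m.
\]
These affine functions lie in $[1/2,3/2]$ on $I$, and $\omega_{I,0}=\omega_{I,m}=1$.

Given $p=(x,y)\in[0,1)^{n-1}\times[0,1)$, let $I_0\supset\dots\supset I_J$ be the dyadic cubes containing $x$, with $I_l$ of side $2^{-l}$. Define $\omega_0,\dots,\omega_T$ by $\omega_{(l-1)m+i}=\omega_{I_l,i}$ for $1\le l\le J$. We say that $j\ge1$ belongs to block $\lceil j/m\rceil$. Define affine functions on $\R^{n-1}$ by
\[
f_0=0,\qquad f_j=f_{j-1}+a_j2^{-j}\omega_j,
\]
where $a_j$ is the largest integer for which $f_j(x)\le y$. The remainders $u_j=(y-f_j(x))/\omega_j(x)$ satisfy
\begin{equation}\label{eq:rem}
0\le u_j<2^{-j},\qquad u_j=\frac{\omega_{j-1}(x)}{\omega_j(x)}\,u_{j-1}-a_j2^{-j}.
\end{equation}
In particular $0\le a_j<6$. Since $m\ge2$, we get $|\nabla f_T|\lesssim\sum_j2^{-j}2^{\lceil j/m\rceil}\lesssim1$.

Call $(I_J,f_T)$ the \emph{label} of $p$. The \emph{slab} of this label is
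\[
\{(x',y'):|y'-f_T(x')|\le9\cdot2^{-T}\}.
\]
Since $\omega_T=1$, the point $p$ itself satisfies $|y-f_T(x)|<2^{-T}$.

\emph{Step 2: counting.}
Fix a dyadic cube $I$ of side $2^{-l}$, where $1\le l\le J$. We claim that
\begin{equation}\label{eq:count}
\text{for }j\le lm,\text{ the points }p\in I\times[0,1)\text{ produce only }O(2^j)\text{ functions }f_j.
\end{equation}
All these points share $\omega_0,\dots,\omega_{lm}$. Let $q_j=\sup_I\omega_{j-1}/\omega_j$. If $j$ belongs to block $l'\le l$, then on $I$,
\[
|\omega_j-\omega_{j-1}|\lesssim\frac1m,\qquad
|\nabla\omega_j-\nabla\omega_{j-1}|\lesssim\frac{2^{l'}}m,\qquad
|\nabla\omega_j|\le2^{l'}.
\]
Hence $|\nabla\log(\omega_{j-1}/\omega_j)|\lesssim2^{l'}/m$ on $I$, and
\[
q_j\le\frac{\omega_{j-1}(c_I)}{\omega_j(c_I)}\exp\big(O(2^{l'-l}/m)\big).
\]
The ratios telescope, and each block has $m$ indices. Therefore $q_1\cdots q_j\lesssim1$.

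For a digit string $a=(a_1,\dots,a_j)$ that occurs, let $M(a)$ be the supremum of $u_j$ over the points of $I\times[0,1)$ producing it. If a string $a$ of length $j-1$ is continued by the digit $c$, then \eqref{eq:rem} gives
\[
0\le M(a,c)\le\min\{2^{-j},\ q_jM(a)-c2^{-j}\}.
\]
So $a$ has at most $1+2^jq_jM(a)$ continuations, and $\sum_cM(a,c)\le q_jM(a)$. By induction, the sum of $M$ over strings of length $j$ is at most $q_1\cdots q_j$. The number of strings thus grows by at most $2^jq_1\cdots q_j\lesssim2^j$ at step $j$. This proves \eqref{eq:count}.

\emph{Step 3: the distant parts of the slabs have small union.}
Let $I$ be as in Step~2, let $\widehat I$ be its parent, and fix $x'\in2\widehat I\setminus2I$. Then $1<2^l|x'-c_I|_\infty\le3$. So the function $t\mapsto1+2^l\gamma(t)\cdot(x'-c_I)$ changes sign and has Lipschitz constant $O(1)$. Hence there is an index $j\in[(l-1)m,lm]$, depending only on $I$ and $x'$, with $|\omega_j(x')|\lesssim1/m$.

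Let $p\in I\times[0,1)$ and $1\le i\le T-j$. The index $j+i$ belongs to a block $l'$ with $l\le l'\le l+1+i/2$, and $|x'-c_{I_{l'}}|\lesssim2^{-l}$. Thus
\[
|\omega_{j+i}(x')-\omega_{j+i-1}(x')|\lesssim2^{l'-l}/m\lesssim2^{i/2}/m.
\]
Summing gives $|\omega_{j+i}(x')|\lesssim2^{i/2}/m$ for $0\le i\le T-j$. Using $\omega_T=1$ again, we obtain
\[
|f_T(x')-f_j(x')|+2^{-T}\lesssim\sum_{i=0}^{T-j}2^{-j-i}|\omega_{j+i}(x')|\lesssim\frac{2^{-j}}m.
\]
By \eqref{eq:count}, the slabs of all points of $I\times[0,1)$ together meet the vertical line over $x'$ in a set of length $O(1/m)$.

Let $F$ be the set of $(x',y')\in[0,1)^n$ that lie in the slab of some label $(I_J,f_T)$ with $x'\notin2I_J$. Since $x'\in2I_0$, we then have $x'\in2I_{l-1}\setminus2I_l$ for some $1\le l\le J$. Consequently
\[
|F|\lesssim\sum_{l=1}^J\ \sum_{I\text{ of side }2^{-l}}\frac{|2\widehat I|}m\lesssim\frac Jm=\frac1A.
\]
Fix $A=A(n)$ so that $|F|\le1/4$. Now $T=O(J^2)$.

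\emph{Step 4: one family of measure bounded below.}
By \eqref{eq:count}, each cube $I_J$ carries $O(2^T)$ labels. The slab of each meets $[0,1)^n\setminus F$ in measure $O(2^{-T}|I_J|)$. So the number of labels whose slab contains a point has integral $O(1)$ over $[0,1)^n\setminus F$. By Markov's inequality, it is at most some $C=C(n)$ on a set of measure at least $1/2$.

Keep each label independently with probability $1/2$. Let $E$ consist of the points of $[0,1)^n$ whose own label is kept and which lie in the slab of no other kept label. The expected measure of $E$ is at least $2^{-C-1}$. Fix a choice that attains this bound.

Divide $E$ according to labels. The part with label $(I_J,f_T)$ has diameter $O(2^{-J})$. The quantity $|y-f_T(x)|$ is below $2^{-T}$ on that part and above $9\cdot2^{-T}$ on all other parts. Replace each part by its open $\delta$-neighborhood, where $\delta$ is a small constant multiple of $2^{-T}$. The two bounds become $2\cdot2^{-T}$ and $8\cdot2^{-T}$. So these neighborhoods form a slab-separated family with $2^{O(T)}$ members.

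\emph{Step 5: translation.}
Choose a set $Y\subset[0,1]^n$ of $2^{O(T)}$ points that comes within $\delta/2$ of every point of the cube. For $t$ uniform in $[-1,1]^n$, a given point of $Y$ lies in $E+t$ with probability $2^{-n}|E|\gtrsim1$. By the union bound, some $O(T)$ translates of $E$ cover $Y$. The corresponding translates of the family cover the cube. In fact, each ball of radius $\delta/2$ centered in the cube lies in a single member.
\end{proof}

\subsection{Covers adapted to a mesh}

A finite family $\mathcal U$ of open sets is an \emph{adapted cover} if it satisfies two conditions. First, it covers every point of $\Om$ that is not a vertex. Second, for each vertex $z$ and unit vector $u$, some member contains a thin cone
\begin{equation}\label{eq:cone}
\{z+tu':0<t<\theta,\ |u'|=1,\ |u'-u|<\theta\},\qquad\theta>0.
\end{equation}

\begin{lemma}[Covers subordinate to stars]\label{lem:adapted}
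\leavevmode
\begin{enumerate}
\item[(a)] Some adapted cover is a union of $O(L^2)$ free families, and each of its members meets $\Om$ within a vertex star.
\item[(b)] Some adapted cover is a union of $O(L^4)$ free families, and each of its members meets $\Om$ within an edge star.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:cover}, Lemma~\ref{lem:interp}, and Lemma~\ref{lem:star}(i).

For (b), apply Theorem~\ref{thm:cover} with $n=d-1$ and $\varepsilon=1/(d\Delta)$, and homogenize in the $2d$ half-spaces. This gives $O(L^2)$ families of open cones covering $\R^d\setminus\{0\}$. On each family, arbitrary affine data are matched using one fixed set of $\exp(O(L^2))$ linear forms. Apply Lemma~\ref{lem:points} to these forms and to the vertices, with $\delta=\eta$. It gives a rotation $R$ and a radius $r\le\eta$ with $\log(1/r)\lesssim L^2$. For each family $\mathcal C$ of cones, the sets
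\[
B(z,r)\cap(z+R^{-1}C),\qquad z\text{ a vertex},\ C\in\mathcal C,
\]
form a single free family. They satisfy Lemma~\ref{lem:star}(iii), and they supply the cones \eqref{eq:cone}.

It remains to cover the part of $\Om$ outside the balls $B(z,r)$. Apply Theorem~\ref{thm:cover} with $n=d$ and $\varepsilon=r/(d\Delta)$, and keep the members that meet this part. They form $O(L^4)$ free families and satisfy Lemma~\ref{lem:star}(ii).
\end{proof}

\section{Second-layer width for discontinuous finite element functions}\label{sec:dg}

\subsection{Simultaneous localization}

The members of an adapted cover straddle the mesh skeleton. We must therefore cut out one subsimplex from each of many members at once, using few gates. Approximation is enough for part of this task, because a gate depends only on a sign.

\begin{lemma}[Approximate values on boxes]\label{lem:box}
Let $D=D_1\times\dots\times D_n$, where each $D_i$ is a finite union of bounded intervals, possibly points, with disjoint closures. Given a number $t_Q$ for each component $Q$ of $D$ and a number $T$, some $G\in\G_0$ satisfies $|G-t_Q|<1/4$ on each $Q$ and $G>T$ outside $D$.
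\end{lemma}

\begin{proof}
The data define a continuous function on $\overline D$. By the Stone--Weierstrass theorem, it is a uniform limit of combinations of functions $e^\ell$ with $\ell$ affine. Each $e^\ell$ is a uniform limit on $\overline D$ of step functions of $\ell$. This gives the first condition. For the second, add a large multiple of $\sum_i\mathbf1_{\{x_i\notin D_i\}}\in\G_0$.
\end{proof}

\begin{lemma}[Localization to many subsimplices]\label{lem:select}
Let $\mathcal U$ be an adapted cover. There are a finite set $X\subset\Om$ and finitely many disjoint sets $Q\subset\R^d\setminus X$, called tiles, with the following properties.
\begin{enumerate}
\item[(i)] The tiles cover $\Om\setminus X$, each lies in a member of $\mathcal U$, and $\mathbf1_X$ is a gate.
\item[(ii)] For any choice of $\sigma_Q\in\mathcal S\cup\{\varnothing,\R^d\}$, the indicator of $\bigcup_Q(Q\cap\sigma_Q)$ is a linear combination of $O(b)$ gates.
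\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of facet-supporting hyperplanes. If $d\ne3$, let $\mathcal H'=\varnothing$. If $d=3$, fix a vector $e$ parallel to no member of $\mathcal H$. As in a cylindrical decomposition, let $\mathcal H'$ consist of the planes $\Lambda+\R e$, where $\Lambda$ is a line in which two members of $\mathcal H$ meet. Write each hyperplane as $H=\{\ell_H=0\}$. For $d=3$ and $H\in\mathcal H$, choose $\ell_H$ increasing along $e$.

Call a set \emph{good} if it lies in a member of $\mathcal U$ and all hyperplanes of $\mathcal H\cup\mathcal H'$ that meet it contain a common line.

\emph{Step 1: one good set.}
We find integer-valued $\Gamma_1,\Gamma_2\in\G_0$ such that, for every good convex set $Q$ and every $\sigma\in\mathcal S$,
\begin{equation}\label{eq:bands}
Q\cap\sigma\text{ is a disjoint union of }O(b)\text{ sets }Q\cap\{t\le\Gamma_i<t'\},\quad t,t'\in\mathbb Z.
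\end{equation}
Note that $\sgn\ell_H\in\G_0$, and that this sign is constant on $Q$ unless $H$ meets $Q$. Also, $\sigma$ is defined by prescribing the signs of some $\ell_H$ with $H\in\mathcal H$.

If $d\ne3$, enumerate $\mathcal H$ and put $\Gamma_1=\Gamma_2=\sum_i3^i\sgn\ell_{H_i}$. This function determines all the signs and takes at most $3^\kappa$ values on $Q$. Since $\kappa=1$ for $d=2$, \eqref{eq:bands} follows.

If $d=3$, put
\[
\Gamma_1=\sum_{H\in\mathcal H}\sgn\ell_H,\qquad
\Gamma_2=\Gamma_1+(2|\mathcal H|+1)\sum_{H\in\mathcal H'}\sgn\ell_H.
\]
If at most one member of $\mathcal H$ meets $Q$, then $Q\cap\sigma$ is given by an interval of values of $\Gamma_1$. Otherwise the common line $\Lambda$ is an intersection of two members of $\mathcal H$. The only member of $\mathcal H'$ that can meet $Q$ is then $\Lambda+\R e$. Choose affine functions $s,y$ with $\Lambda=\{s=y=0\}$ and $\Lambda+\R e=\{s=0\}$, and with $y$ increasing along $e$. For each $H\in\mathcal H$ meeting $Q$, we have $\sgn\ell_H=\sgn(y-c_Hs)$ for some constant $c_H$.

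Split $Q$ into three parts by the sign of $s$. On each part, all the signs $\sgn\ell_H$, $H\in\mathcal H$, are nondecreasing functions of one quantity, namely $y/|s|$, or $y$ if $s=0$. Each of them is therefore a nondecreasing function of their sum $\Gamma_1$. So within each part, $\sigma$ is given by an interval of values of $\Gamma_1$. The second term of $\Gamma_2$ shifts the three parts into disjoint ranges. This proves \eqref{eq:bands} with three sets.

\emph{Step 2: many good sets.}
Fix an integer $T>\max(\sup|\Gamma_1|,\sup|\Gamma_2|)$. Call a family of disjoint sets $Q$ \emph{addressable} if, for all integers $t_Q\in[-T,T]$, some $G\in\G_0$ satisfies $|G-t_Q|<1/2$ on each $Q$ and $G>T$ outside their union. In that case
\[
\varrho_0\big(\Gamma_i-G+\tfrac12\big)\quad\text{is the indicator of}\quad\bigcup_Q\big(Q\cap\{\Gamma_i\ge t_Q\}\big).
\]
The choices $t_Q=T$ and $t_Q=-T$ select none and all of $Q$. A difference of two such gates selects an arbitrary interval of values of $\Gamma_i$ in each $Q$. By \eqref{eq:bands}, property (ii) will follow if the tiles are good, convex, and divided into $O(1)$ addressable families.

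\emph{Step 3: the tiles.}
Let $X$ be the set of points $z\in\Om$ such that $\{z\}$ is an intersection of members of $\mathcal H\cup\mathcal H'$. It is finite and contains the vertices. Apply Lemma~\ref{lem:box} to the product of its coordinate projections, with value $0$ on $X$, value $1$ at the other points, and $G>1$ elsewhere. Then $\mathbf1_X=\varrho_0(1/2-G)$.

Every point of $\Om\setminus X$ has a good neighborhood. For $z\in X$ and any unit vector $u$, the cone \eqref{eq:cone} is good when $\theta$ is small, since every hyperplane meeting it then contains $z+\R u$. By compactness of the sphere, there is a $\theta_0>0$ with the following property. Any subset of $B(z,\theta_0)\setminus\{z\}$, $z\in X$, is good if its directions from $z$ have diameter less than $\theta_0$.

Partition the boundary of $[-1,1]^d$ into $2d$ products of intervals, one in each facet. Cut each into a grid of boxes of diameter less than $\theta_0$. Group these boxes by facet and by the parities of their grid indices. The cones $C$ over the boxes partition $\R^d\setminus\{0\}$ and fall into $O(1)$ classes.

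Fix a class and assign integers in $[-T,T]$ to its cones. Apply Lemma~\ref{lem:box} in the facet, homogenize by \eqref{eq:hom}, and add a large multiple of $1-\varrho_0(\pm x_i)$, where $\pm x_i=1$ on that facet. The result is within $1/4$ of the assigned value on each cone of the class, and can be made larger than $T+1$ elsewhere. There are finitely many classes and assignments, so these functions involve finitely many linear forms. Lemma~\ref{lem:points}, applied to these forms and to $X$, provides a rotation $R$ and a radius $r$.

Choose cubes $B_z=z+[-h,h)^d\subset B(z,\min\{r,\theta_0\})$ for $z\in X$. Take $h$ so small that their projections on each axis coincide or have disjoint closures. The first tiles are the sets $B_z\cap(z+R^{-1}C)$, which are good and convex.

Those coming from one class of cones, with $z$ ranging over all of $X$, form an addressable family. Indeed, Lemma~\ref{lem:points} places the required functions on all the $B_z$ simultaneously. We then add a function from Lemma~\ref{lem:box} that is within $1/4$ of zero on each $B_z$ and sufficiently large outside their union.

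The closure of $\Om\setminus\bigcup_zB_z$ is compact and misses $X$. Take a rectilinear grid of half-open boxes in which each $B_z$ is a union of boxes. The remaining tiles are the grid boxes that meet $\Om\setminus\bigcup_zB_z$. They are good if the grid is fine enough. By Lemma~\ref{lem:box}, each of their $2^d$ parity classes is addressable.
\end{proof}

\subsection{The upper bound}

\begin{theorem}[Narrow pointwise representation]\label{thm:upper}
For every conforming simplicial mesh and every $k\ge1$,
\[
W(\VD)\lesssim b\,\min\{\mu L^2,\ \nu L^4\},
\]
where $b=1$ for $d\le3$ and $b=3^\kappa$ for $d\ge4$.
\end{theorem}

\begin{proof}
Take either cover from Lemma~\ref{lem:adapted}, and write it as a disjoint union of free families $\mathcal U_1,\dots,\mathcal U_n$. Each member $U$ meets at most $s$ subsimplices, where $ns\lesssim\mu L^2$ in case (a) and $ns\lesssim\nu L^4$ in case (b). List these subsimplices as $\sigma_{U,1},\dots,\sigma_{U,s}$, padding the list with empty sets.

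Apply Lemma~\ref{lem:select}, and choose for each tile $Q$ a member $U(Q)$ containing it. The sets
\[
E_{ij}=\bigcup_{Q:\,U(Q)\in\mathcal U_i}\big(Q\cap\sigma_{U(Q),j}\big),\qquad1\le i\le n,\ 1\le j\le s,
\]
partition $\Om\setminus X$. Each indicator $\mathbf1_{E_{ij}}$ is a combination of $O(b)$ gates.

Let $v\in\VD$. Write its polynomials as $p_\sigma=\sum_{|\beta|<k}x^\beta q_{\sigma,\beta}$ with $q_{\sigma,\beta}$ affine, and put $q_{\varnothing,\beta}=0$. Since $\mathcal U_i$ is free, some $g_{ij\beta}\in\G$ equals $q_{\sigma_{U,j},\beta}$ on every $U\in\mathcal U_i$. The points of $X$ form a slab-separated family, so some $g\in\G$ equals $v$ on $X$. At every point of $\Om$,
\[
v=\mathbf1_X\,g+\sum_{i,j}\sum_{|\beta|<k}\mathbf1_{E_{ij}}\,x^\beta g_{ij\beta}.
\]
After padding with factors $1$, both $g$ and $x^\beta g_{ij\beta}$ are products of $k$ members of $\G$. Lemma~\ref{lem:product} now gives width $O(bns)$.
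\end{proof}

\begin{corollary}[Regular meshes]\label{cor:regular}
Let $k\ge1$ and $N\ge2$. Then $W(\VD)=O(\log^2N)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\T$ is a uniform Kuhn mesh of $(0,1)^d$, with $d\ge2$ arbitrary;
\item[(b)] $d\in\{2,3\}$ and $\T$ belongs to a shape-regular quasi-uniform family on a fixed Lipschitz polyhedral domain. Here the constant also depends on the domain and the family.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\mu$ is bounded, and $L=O(\log N)$ by \eqref{eq:eta}. The facets of a Kuhn mesh lie in level sets of the functions $x_i$ and $x_i-x_j$, so $\kappa\le\binom{d+1}2$.
\end{proof}

\begin{remark}[Role of the assumptions]
If the hidden weights may not depend on the function, the width is at least the dimension of the space. If $k=0$, all values of a network lie in the rational span of its output coefficients, so rationally independent values on the elements force width at least $N$. Both assumptions are therefore needed.
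\end{remark}

\subsection{The lower bound}

Near a generic point of an edge, the first layer can distinguish the surrounding elements only by hyperplanes containing the edge. Such hyperplanes cannot change a derivative along the edge.

\begin{theorem}[Valence obstruction]\label{thm:lower}
If $\T$ has a subsimplex $\sigma$ of dimension $j\ge1$ and valence $n$, then
\[
W(\VD)\ge\frac nj\binom{j+k-1}k.
\]
In particular, $W(\VD)\ge\nu$. These bounds hold even if agreement is required only almost everywhere.
\end{theorem}

\begin{proof}
Suppose that $v$ agrees almost everywhere with a network of width $r$. By homogeneity we may write the network as $\sum_{a=1}^r\pm\varrho_k(g_a)$. Finitely many affine functions occur in the $g_a$. Choose $p\in\sigma$ at which none of them vanishes, except those that vanish on all of $\sigma$. Near $p$,
\begin{equation}\label{eq:split}
g_a=A_a+B_a,
\end{equation}
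where $A_a$ is affine and $B_a$ collects the terms whose affine function vanishes on $\sigma$. Thus $B_a$ is invariant under translations by the direction space $V$ of $\sigma$. Let $\xi_a$ be the linear part of $A_a$, restricted to $V$.

Each of the $n$ elements $\tau$ around $\sigma$ contains an open set near $p$ on which every $g_a$ is affine and is either positive or nonpositive throughout. There $p_\tau=\sum_a\epsilon_{a\tau}g_a^k$ with $\epsilon_{a\tau}\in\{0,\pm1\}$. So the homogeneous part of $p_\tau$ of degree $k$, restricted to $V$, equals $\sum_a\epsilon_{a\tau}\xi_a^k$.

As $v$ varies, these $n$ forms range over a vector space of dimension $n\binom{j+k-1}k$. For each of the finitely many choices of $(\epsilon_{a\tau})$, the attainable forms are a polynomial image of $(\xi_a)\in\R^{jr}$. These images have measure zero unless $jr\ge n\binom{j+k-1}k$.
\end{proof}

\begin{corollary}[Linear width in the worst case]\label{cor:fan}
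For $d\ge3$, $k\ge1$, and $N\ge3$, some mesh of a convex polytope has $N$ elements, $L=O(\log N)$, and
\[
W(\VD)\ge\frac N{d-2}\binom{d+k-3}k\ge N.
\]
\end{corollary}

\begin{proof}
Let $\sigma$ be a fixed $(d-2)$-simplex centered at the origin of $\R^{d-2}\times\{0\}$. Join it to each side of a regular $N$-gon inscribed in the unit circle of $\{0\}\times\R^2$. Then $\sigma$ has valence $N$, and $h_{\min}\gtrsim1/N$. Apply Theorem~\ref{thm:lower} and \eqref{eq:eta}.
\end{proof}

The prescribed-skeleton theorem of \cite{hjx} gives $W(\VD)\le(2^{d+1}-1)\binom{d+k}dN$ on every mesh. For $d\ge3$, its order in $N$ therefore cannot be improved, however wide the first layer is.

\section{Second-layer width for continuous finite element functions}\label{sec:cg}

\subsection{The upper bound on tetrahedral meshes}

The polynomials of a continuous function agree along each edge, so the obstruction of Theorem~\ref{thm:lower} disappears. In fact, a single edge then costs only $O(1)$ neurons, whatever its valence.

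\begin{theorem}[Continuous representation]\label{thm:cupper}
For every conforming tetrahedral mesh and every $k\ge1$,
\[
W(\VC)\lesssim\sqrt N\,L^2.
\]
\end{theorem}

\begin{proof}
Let $v\in\VC$. Use the cover of Lemma~\ref{lem:adapted}(b), with $X$, the tiles $Q$, and the members $U(Q)$ as in the proof of Theorem~\ref{thm:upper}. Assign each member $U$, together with its tiles, to an edge whose star contains $U\cap\Om$.

Put $s=\sqrt N/L^2$, and call an edge \emph{heavy} if its valence exceeds $s$. There are at most $6N/s$ heavy edges. A member assigned to any other edge meets $O(s)$ subsimplices. So the proof of Theorem~\ref{thm:upper} represents the part of $v$ on the tiles of these members and on $X$ with width $O(sL^4+1)$.

Fix a heavy edge, and let $E$ be the union of its tiles. It suffices to represent $v\mathbf1_E$ on $\Om$ with width $O(1)$, because the total width is then
\[
O(sL^4+1+N/s)=O(\sqrt NL^2).
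\]

Choose affine coordinates $x=(t,y)$, $y\in\R^2$, in which the edge lies on $\{y=0\}$. Each subsimplex $\sigma$ of its star lies in a set $\R\times C_\sigma$ and coincides with that set near the midpoint of the edge. Here $C_\sigma$ is the origin, an open ray, or an open sector, and the $C_\sigma$ are disjoint. Take for $p_\sigma$ the polynomial of an element whose closure contains $\sigma$. By continuity, all these polynomials agree on $\{y=0\}$. They therefore share the coefficient $c$ of $t^k$, and
\begin{equation}\label{eq:edge}
p_\sigma=ct^k+\sum_{|\beta|<k}x^\beta q_{\sigma,\beta}(y),
\end{equation}
with $q_{\sigma,\beta}$ affine in $y$ alone.

We partition the $y$-plane into at most nine sets $Z$. Three are the origin and the two open half-axes of $\{y_2=0\}$. In each half-plane $\pm y_2>0$, the values of $y_1/|y_2|$ on the rays $C_\sigma$ cut the real line into points and open intervals. Group these into the points, the even-numbered intervals, and the odd-numbered intervals. The cones over these groups give three sets $Z$ in each half-plane. Each component of each $Z$ lies in one $C_\sigma$ or misses them all.

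Within a group, the points or intervals have disjoint closures. So constant data on them extend to a step function on $\R$, and affine data extend to a continuous piecewise affine function. By \eqref{eq:hom}, some $g_{Z,\beta}\in\G$ equals $q_{\sigma,\beta}$ on $Z\cap C_\sigma$ for all $\sigma$. For the first three sets this is immediate.

Moreover, each $Z$ is the zero set of a nonnegative $P_Z\in\G_0$. For the first three sets, add the indicators of the failures of their defining sign conditions. For the others, homogenize the indicator of the complement of the group and add a large multiple of $1-\varrho_0(\pm y_2)$. Hence, for any gate and large $A$, the product $\varrho_0(G)\mathbf1_Z=\varrho_0(G-AP_Z)$ is again a gate. By Lemma~\ref{lem:select}(ii), $\mathbf1_E\mathbf1_Z$ is thus a combination of $O(1)$ gates.

Since $E\cap\Om$ lies in the star, \eqref{eq:edge} gives
\[
v\mathbf1_E=\sum_Z\mathbf1_E\mathbf1_Z\Big(ct^k+\sum_{|\beta|<k}x^\beta g_{Z,\beta}\Big)\qquad\text{on }\Om.
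\]
By Lemma~\ref{lem:product}, this is a network of width $O(1)$.
\end{proof}

\subsection{A matching example}

\begin{theorem}[Sharpness of the square root]\label{thm:clower}
For each $m\ge3$ there is a tetrahedral mesh of a convex polyhedron with $N=3m^2-2m$ and $L=O(\log N)$ such that, for every $k\ge1$,
\[
W(\VC)\ge m/8\ge\sqrt N/14.
\]
\end{theorem}

\begin{proof}
Take the points $z_i=(0,0,i)$ for $0\le i\le m$, and
\[
w_{ij}=\Big(\cos\frac{2\pi j}m,\ \sin\frac{2\pi j}m,\ i-\frac12\Big),\qquad1\le i\le m,\ j\in\mathbb Z/m\mathbb Z.
\]
Their convex hull is tiled by the $m^2$ tetrahedra $\tau_{ij}=[z_{i-1},z_i,w_{ij},w_{i,j+1}]$ and by $m(m-1)$ pyramids. The pyramids have apex $z_i$ and rectangular base $w_{ij}w_{i,j+1}w_{i+1,j+1}w_{i+1,j}$, for $1\le i<m$. Their bases lie on the boundary, so splitting each pyramid along a base diagonal gives a conforming mesh. All elements have diameter $O(1)$ and volume $\gtrsim1/m$. Thus $h_{\min}\gtrsim1/m$, and $\Delta\lesssim m^2$ by \eqref{eq:eta}.

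Suppose that $v=\sum_{a=1}^r\pm\varrho_k(g_a)$ on $\Om$. Apply \eqref{eq:split} at a suitable point $p_i$ of each edge $z_{i-1}z_i$. These edges are collinear, so $g_a=A_{ai}+B_a$ near $p_i$, with $A_{ai}$ affine and $B_a$ independent of $i$. For each $j$, choose an open wedge around the axis, within the sector of the $\tau_{ij}$, on which every $B_a$ equals an affine function $B_{aj}$.

On some open subset of $\tau_{ij}$ we then have $v=\sum_a\epsilon_{aij}(A_{ai}+B_{aj})^k$ with $\epsilon_{aij}\in\{0,\pm1\}$. This polynomial identity extends to the closed element, so
\[
v(w_{ij})=\sum_{a=1}^r\epsilon_{aij}\big(A_{ai}(w_{ij})+B_{aj}(w_{ij})\big)^k.
\]
The $m^2$ nodal values on the left are arbitrary. For each of the finitely many choices of $(\epsilon_{aij})$, the right-hand sides are polynomials in the $8mr$ coefficients of the $A_{ai}$ and $B_{aj}$. Hence $8mr\ge m^2$. Finally, $N<3m^2$ and $8\sqrt3<14$.
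\end{proof}

\section{Conclusion}\label{sec:end}

For scalar functions of degree $k\ge1$, with an unrestricted first layer and function-dependent weights, the second layer of the architecture of \cite{hjx} need not grow in proportion to the mesh. In dimensions two and three, its least width for discontinuous elements equals the largest edge valence up to a factor $O(L^4)$. On tetrahedral meshes with $L=O(\log N)$, the worst-case width has order $N$ for discontinuous elements and, up to a factor $O(\log^2N)$, order $\sqrt N$ for continuous ones.

Three questions remain open. We have no growing lower bound on Kuhn meshes, so we do not know whether the logarithms are necessary. We do not know whether a polylogarithmic second layer is compatible with a first layer of polynomial width. Finally, for $d\ge4$ our upper bound involves $\kappa$, and we do not know whether that dependence can be removed.

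\appendix
\section{First-layer width on Kuhn meshes}\label{app}

We show that the networks of Corollary~\ref{cor:regular}(a) can be built with $\exp(O(\log^2N))$ first-layer neurons. In this appendix, $P$ denotes varying quantities of size $\exp(O(L^2))$.

The cover of Lemma~\ref{lem:adapted}(a) has at most $P$ members. By Lemma~\ref{lem:interp}, the functions $g_{ij\beta}$ use at most $P$ affine functions.

For the gates, we simplify Lemma~\ref{lem:select} by taking $X=\varnothing$ and using a uniform grid of side $1/P$ as the tiling. By the last sentence of the proof of Theorem~\ref{thm:cover}, each tile lies in a member of the cover. Each tile also meets at most one facet hyperplane from each of the $\binom{d+1}2$ parallel classes. Orient each class consistently, and let $S_i$ be the sum of $\sgn\ell_H$ over class $i$. The function $\Gamma=\sum_i(2|\mathcal H|+1)^iS_i$ determines all the signs, takes $O(1)$ values on each tile, and is bounded by $N^{O(1)}$. So \eqref{eq:bands} holds with $\Gamma_1=\Gamma_2=\Gamma$, and Step~2 of that lemma applies to the parity classes with $T=N^{O(1)}$.

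It remains to count the step functions in Lemma~\ref{lem:box}. The data there extend to a periodic function, with period $O(1)$, whose supremum and Lipschitz constant are at most $P$. By Jackson's theorem, it lies within $1/8$ of a trigonometric polynomial of degree $O(P)$. This polynomial is a sum of $O(P^d)$ ridge functions, each with Lipschitz constant $O(P^2)$. Replacing each by $O(P^{d+2})$ steps keeps the total error below $1/4$. Since there are $O(L^2)$ gates, the total count is $\exp(O(L^2))=\exp(O(\log^2N))$.

\begin{thebibliography}{99}

\bibitem{brunck} F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{cchk} A. Chang, M. Cs\"ornyei, K. H\'era, and T. Keleti. Small unions of affine subspaces and skeletons via Baire category. arXiv:1701.01405, 2017.

\bibitem{ddfhp} I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. arXiv:1905.02199, 2019.

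\bibitem{falconer} K. J. Falconer. Sets with prescribed projections and Nikodym sets. \emph{Proc. London Math. Soc.} (3) 53 (1986), 48--64.

\bibitem{he} J. He. On the optimal expressive power of ReLU DNNs and its application in approximation with Kolmogorov superposition theorem. arXiv:2308.05509, 2023.

\bibitem{hjx} J. Hu, P. Jin, and S. Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856, 2026.

\bibitem{huxu} J. Hu and S. Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557, 2026.

\bibitem{jin} P. Jin. Two-hidden-layer ReLU neural networks and finite elements. arXiv:2403.05809, 2024.

\bibitem{khalife} S. Khalife, H. Cheng, and A. Basu. Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117, 2021.

\bibitem{kolmogorov} A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

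\bibitem{ostrand} P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.} 71 (1965), 619--622.

\bibitem{sawyer} E. Sawyer. Families of plane curves having translates in a set of measure zero. \emph{Mathematika} 34 (1987), 69--76.

\bibitem{wolff} T. Wolff. Recent work connected with the Kakeya problem. In \emph{Prospects in Mathematics}, Amer. Math. Soc., 1999, 129--162.

\bibitem{zanotti} L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\R^2$. arXiv:2503.13001, 2025.

\end{thebibliography}

\end{document}
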